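# The Optimal DeepReach Loss Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training on the sup-norm DeepReach loss stalls, one would like to know whether a larger network could do better. We show that no algorithm can answer this question, even when the value function is known in closed form. For a family of terrain avoidance problems with linear dynamics, we prove that the infimum of the loss over all networks is either zero or at least an explicit constant that does not depend on the terrain or the dimension. It is zero exactly when the sets of downhill and of uphill directions are both contractible. In each state dimension $n\ge 8$, deciding between the two cases is equivalent to the halting problem. Moreover, among the instances whose loss can be driven to zero, the network size needed to reach one fixed loss level grows faster than every computable function of the input length.

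## 1. Introduction

Hamilton–Jacobi (HJ) reachability encodes the safety of a control system in a value function that solves a first-order variational inequality. DeepReach [1] approximates this function by training a smooth neural network on the residual of the inequality. Hofgard [2] proposed measuring the residual in the supremum norm and gave two guarantees, assuming that a classical solution exists. Some networks have arbitrarily small loss, and networks whose loss tends to zero converge uniformly to the value function.

Value functions are seldom classical, and then the first guarantee can fail. Someone who sees the loss level off must decide whether to enlarge the network or to give up. This suggests a question that appears not to have been asked. *Given a reachability problem, can one compute the best loss that networks can achieve, or bound the size of the networks that are worth trying?* One might expect so, since on a finite horizon the value function itself can be computed to any accuracy.

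We show that both answers are negative. Our examples describe a glider that sinks at unit rate and steers to stay above a cone-shaped terrain. The horizon and domain are fixed, there is no disturbance, and the value function is simply the glider's clearance. We determine, in every dimension, the terrains for which the loss can vanish. For all other terrains, every network has loss at least $1/3$ with the weighting used in [2]. The criterion depends on a fundamental group, which makes it undecidable from eight state variables on.

## 2. Related Work

Three lines of work are relevant. The first concerns residual losses. Wang et al. [3] showed that an $L^2$ residual need not control the error for Hamilton–Jacobi–Bellman equations, which motivated the loss of [2]. Pointwise residual conditions also underlie the error bounds of Liu [4] and the conservative method of Givens et al. [5]. Esteve-Yagüe, Tsai and Osher [6] exhibit least-squares residual losses with a positive infimum. Jimenez et al. [7] observe in a pursuit game that rounding one kind of kink creates a residual of order one, while another kind can be rounded at no cost. Our results classify the conical kinks of one family in this respect, and show that no algorithm can classify kinks in general.

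The second concerns topological obstructions in control, which go back to Brockett [8]. Kvalheim and Koditschek [9] give necessary conditions for safe continuous feedback using the Euler characteristic, and de Sa and Ames [10] give necessary conditions for control barrier functions. Our condition is both necessary and sufficient for its family of problems, yields a uniform numerical gap, and cannot be read off from homology. Passing between feedback laws and smooth functions is in the spirit of converse Lyapunov theory [11], and periodic feedback has been used to get around obstructions by Coron [12], among others.

The third concerns singular points and undecidability. Cobordism methods for isolated critical points appear in the work of King [13]. Grunert, Kühnel and Rote [14] study when a vertex of a piecewise linear function is regular. They show that homology decides this up to dimension four, and they prove undecidability results in high dimensions. Our reduction uses the groups behind Novikov's theorem that spheres cannot be recognized [15]. The idea of turning that theorem into non-recursive lower bounds on geometric quantities is Nabutovsky's [16]. What is new here is the exact link between this topology and the loss, which requires sharp control of speeds as well as the existence of a deformation. Known computability barriers for training [17] concern inverse problems with inexactly given real data. Our inputs are integer polynomials, given exactly.

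## 3. Mathematical Background

### 3.1. HJ Reachability and the Optimal Loss

Consider dynamics $\dot z=f(z,u)$ on $\mathbb R^n$ with unsafe set $\{\ell\le0\}$. As in the experiments of [2], the horizon is $1$ and the training domain is $K=[-1,1]^n$. The value function is
$$V(t,z)=\sup_{u(\cdot)}\ \min_{t\le s\le1}\ell(z(s)),\qquad z(t)=z.$$
For $W\in C^1(\mathbb R\times\mathbb R^n)$, put $D[W]=\partial_tW+\sup_u\langle\nabla_zW,f(z,u)\rangle$. The sup-norm DeepReach loss is $L(W)=h_1+\lambda h_2$, where
$$h_1=\max_K|W(1,\cdot)-\ell|,\qquad h_2=\max_{[0,1]\times K}\big|\min\{D[W],\ \ell-W\}\big|. \tag{3.1}$$
We fix a rational $\lambda>0$ and set
$$c_\lambda=\min\{1/3,\ \lambda/8\}.$$
The choice $\lambda=150$ of [2] gives $c_\lambda=1/3$.

Networks are fully connected, of any width and depth, with an affine output layer. The activation is $\sin$ unless stated otherwise. The *optimal loss* $L^*(\ell)$ is the infimum of $L$ over all networks. Networks are dense in $C^1$ on compact sets [18, Theorem 3], and $L$ is continuous in that topology. Hence
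$$L^*(\ell)=\inf\{L(W):W\in C^1(\mathbb R\times\mathbb R^n)\}. \tag{3.2}$$

### 3.2. Baseline Terrain Avoidance Application

Let $m\ge1$ and $n=m+1$. Write $z=(x,y)$, with horizontal position $x\in\mathbb R^m$ and altitude $y\in\mathbb R$. From now on the dynamics are
$$\dot x=u,\qquad \dot y=-1,\qquad |u|\le1, \tag{3.3}$$
where $|\cdot|$ is the Euclidean norm. Thus $D[W]=\partial_tW+|\nabla_xW|-\partial_yW$.

**Definition 3.1.** A *terrain* is a function $g:\mathbb R^m\to\mathbb R$ that is positively homogeneous of degree one, is negative somewhere, and is smooth with $|\nabla g|\ge1$ on $\mathbb R^m\setminus\{0\}$. Its *clearance* is $\ell(x,y)=y-g(x)$. Its sets of *downhill* and *uphill directions* in the unit sphere $S\subset\mathbb R^m$ are
$$A_-=\{\omega\in S:g(\omega)\le0\},\qquad A_+=\{\omega\in S:g(\omega)\ge0\}.$$

The slope is at least one, so the glider can keep its clearance by flying downhill. Therefore $V=\ell$ for every terrain (Lemma A.1).

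A *smooth feedback* is a smooth control law $u(x,y)$ with $|u|\le1$. Its *defect* $E(u)$ is the supremum of $\ell(z(s))-\ell(z(s'))$ over all closed-loop trajectories and all times with $0\le s'-s\le1$.

To give terrains a finite description, set $g_P(x)=|x|\,P(x/|x|)$ for $P\in\mathbb Z[x_1,\dots,x_m]$, with $g_P(0)=0$. Call $P$ *admissible* if $g_P$ is a terrain, and write $\ell_P$ for its clearance. Admissibility is a first-order condition over the reals, so it is decidable.

## 4. Theoretical Results

We state three results here and prove them in Appendix A. The first identifies the terrains for which the loss can vanish. The empty set is not considered contractible.

**Theorem 4.1.** *For every $m\ge1$ and every terrain, the following are equivalent.*

- *(a) $L^*(\ell)=0$.*
- *(b) $L^*(\ell)<c_\lambda$.*
- *(c) Both $A_-$ and $A_+$ are contractible.*
- *(d) There are smooth feedbacks of arbitrarily small defect.*

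So a single network with loss below $c_\lambda$ implies that the loss can be made as small as we like. The proof turns such a network into a flow, which contracts $A_-$ when run forward and $A_+$ when run backward. Conversely, contractibility gives a maneuver of fixed duration that carries a whole sublevel set of $g$ past the apex. Inserting this maneuver at long intervals into steepest descent, and then rescaling, gives (d).

The second result says that the two cases cannot be told apart.

**Theorem 4.2.** *Fix $n\ge8$ and the dynamics (3.3).*

- *(i) The set of admissible $P$ with $L^*(\ell_P)=0$ is computably enumerable, and the halting problem many-one reduces to it.*
- *(ii) No algorithm computes $L^*(\ell_P)$ from an admissible $P$ to within $c_\lambda/3$.*
- *(iii) No algorithm computes $L^*(\ell)$ from a polynomial $\ell\in\mathbb Q[x,y]$ to within $c_\lambda/3$.*

*For $2\le n\le5$, the set in (i) is decidable.*

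The third result concerns only instances on which training can succeed. Say that a network has *size at most $k$* if it has at most $k$ parameters, each in $[-k,k]$. When $L^*(\ell_P)=0$, let $k(P)$ be the least integer $k$ for which some network of size at most $k$ has loss below $c_\lambda/2$. Let $\mathcal N(b)$ be the maximum of $k(P)$ over the finitely many such $P$ that can be written with at most $b$ bits.

**Theorem 4.3.** *Fix $n\ge8$. For every computable $F:\mathbb N\to\mathbb N$, we have $\mathcal N(b)>F(b)$ for all sufficiently large $b$. For the activation $\max\{s,0\}^2$, the same holds even if size counts only the number of parameters and their values are unrestricted.*

**Remark 4.4.** The difficulty is not that of approximating $V=\ell_P$. For rational $\varepsilon>0$, an exhaustive search for a network uniformly within $\varepsilon$ of $\ell_P$ on $K$ always terminates. The size needed for that task therefore has a computable bound.

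**Remark 4.5.** Assumption A of [2] asks for a compact invariant set. To meet it, multiply (3.3) by a smooth cutoff with values in $[0,1]$ that equals $1$ on $K$ and is supported inside $[-2,2]^n$, and take the loss over this larger box. Theorem 4.1 still holds for (a)–(c), and Theorems 4.2 and 4.3 follow as before. Indeed, our lower bound uses only the loss over $K$. The functions of Lemma A.7 do not depend on $t$, so the cutoff preserves their inequality $D[W]\ge0$.

## 5. Examples

We take $\lambda=150$ throughout this section.

**A peak and a pass.** For $g=-|x|$, the set $A_+$ is empty. For $m=2$ and $P=x_1^2-x_2^2$, the set $A_-$ consists of two arcs. In both cases every network has loss at least $1/3$.

**A tilted cone.** For $m\ge2$ and $g=2x_1-|x|$, both sets are spherical caps. The loss can be driven to zero, although $V$ is not $C^1$.

**An obstruction that homology misses.** For $m=7$, apply Lemma A.8 to the binary icosahedral group $SL_2(\mathbb F_5)$. Both sets then have the homology of a point, as for the tilted cone, yet every network has loss at least $1/3$. After replacing $g$ by $-g$, the downhill set is contractible and the bound still holds. It is then caused solely by the uphill directions.

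**Integral losses.** Let $\chi$ be the cutoff defined in Appendix A, and let $W_r=y-\chi(x/r)g(x)$ with $0<r<1$. Then $|W_r-\ell|\le r$. The residual in (3.1) is bounded by $1$ in absolute value and vanishes for $|x|>r$. Hence the $L^p$ version of the loss has infimum zero for every terrain and every $p<\infty$. The dichotomy of Theorem 4.1 is specific to the supremum norm.

## 6. Conclusions and Future Work

For conical terrain avoidance, whether the sup-norm DeepReach loss can vanish is determined by the homotopy types of two sets of directions. In dimension eight and above, it follows that the optimal loss cannot be approximated by any algorithm, and that no computable rule can prescribe a sufficient network size. Any extension of the existence theorem of [2] with a checkable hypothesis must therefore miss some problems whose loss can vanish.

These are worst-case statements about the exact supremum, and they do not address typical problems or finitely sampled losses. We leave open decidability for $n=6,7$, and whether Theorem 4.3 holds for sinusoidal networks with unrestricted weights.

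## Appendix A. Technical Proofs

We begin with notation. Fix a terrain $g$, and let $\Gamma\ge1$ be its Lipschitz constant. Write $B_R$ for the closed ball of radius $R$ about the origin of $\mathbb R^m$. A space is *acyclic* if it has the integral homology of a point.

By homogeneity, $|\nabla g|^2=g^2+|\nabla_Sg|^2$ on $S$. Hence $g|_S$ has no critical value in $(-1,1)$. It follows that $A_\pm$ are compact smooth manifolds with common boundary $\Sigma=S\cap\{g=0\}$, and that the inclusions
$$\operatorname{int}A_\pm\ \subset\ A_\pm\ \subset\ O_\pm:=\{\omega\in S:\pm g(\omega)>-1\} \tag{A.1}$$
are homotopy equivalences.

Away from the origin let $X=\nabla g/|\nabla g|^2$, with local flow $\xi_s$. We have $|X|\le1$, and $g$ increases at unit rate along $X$. Let $B=B_{1/(2\Gamma)}$, so that $|g|\le1/2$ on $B$. Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that vanishes near the origin and equals $1$ outside $B$. The smooth field $Y=-\chi X$ has a global flow $\phi_s$, along which $g$ does not increase.

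Besides textbook topology, we use the following results.

**Fact 1** (h-cobordism theorem: [19] for $m\ge6$, and [20, §7.1] for $m=5$). Let $N$ be a compact simply connected smooth $m$-manifold with corners, $m\ge5$. Suppose that $\partial N$ consists of disjoint manifolds $N_\pm$ and a cylinder $\partial N_-\times[-1,1]$ joining their boundaries, and that both inclusions $N_\pm\subset N$ are homotopy equivalences. Then the product structure on the cylinder extends to a homeomorphism $N_-\times[-1,1]\to N$ that is the identity on $N_-\times\{-1\}$ and takes $N_-\times\{1\}$ onto $N_+$. Also, a compact contractible smooth manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a disc.

**Fact 2** (Munkres, Connell and Bing; see [21, Lemma 2]). For $m\ge5$, every compactly supported homeomorphism of $\mathbb R^m$ is a uniform limit of compactly supported diffeomorphisms. The isotopy assumed in [21] always exists here, by Alexander's trick.

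**Fact 3** ([22, Theorems 1 and 3]). Let $G$ be a finitely presented group with $H_1(G)=H_2(G)=0$, and let $d\ge5$. There is a smooth homology $d$-sphere with fundamental group $G$ that bounds a compact contractible smooth manifold.

**Fact 4** (Novikov–Boone and Adian–Rabin, see [23]; and [24, §3]). From a Turing machine one can compute a finite presentation of a group that is trivial exactly when the machine halts on the empty tape. From a finite presentation of a perfect group one can compute a finite presentation of its universal central extension, which has $H_1=H_2=0$.

**Fact 5** ([25]). The first-order theory of the real field is decidable. A triangulation of a compact semialgebraic set defined over $\mathbb Q$ can be computed.

### A.1. Small Loss Implies Contractibility

**Lemma A.1.** *From each $x\in\mathbb R^m$ there is a $1$-Lipschitz curve $\gamma$ with $\gamma(0)=x$ and $g(\gamma(s))=g(x)-s$ for all $s\ge0$. Consequently $V=\ell$.*

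*Proof.* Let $e$ minimize $g|_S$. Then $g(e)$ is a negative critical value, so $g(e)\le-1$. Follow $-X$ from $x$. If the curve starts at the origin or reaches it, continue along the ray through $e$ at speed $1/|g(e)|$. The clearance is constant along $(\gamma(s),y-s)$, so $V\ge\ell$. The reverse inequality holds by definition. ∎

**Lemma A.2.** *Let $W\in C^1$, with $h_1,h_2$ as in (3.1). Then $W\le\ell+h_2$ and $D[W]\ge-h_2$ on $[0,1]\times K$. If $t\in[0,1]$ and $\max\{|x|,|y|\}+(1-t)\le1$, then*
$$W(t,x,y)\ge\ell(x,y)-h_1-h_2-(1-t)h_2 .$$

*Proof.* The first two inequalities restate that the minimum in (3.1) is at least $-h_2$.

For the third, take $\gamma$ from Lemma A.1 and put $w(s)=W(s,\gamma(s-t),y-(s-t))$ for $s\in[t,1]$. This path stays in $K$, has constant clearance $\ell_0=\ell(x,y)$, and satisfies $w'\le D[W]$ almost everywhere. Since $w(1)\ge\ell_0-h_1$, there is a first time $s_*$ at which $w\ge\ell_0-h_1-h_2$. Before that time $\ell-W>h_2$, so (3.1) forces $D[W]\le h_2$. Therefore $w(t)\ge w(s_*)-(s_*-t)h_2$. ∎

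The next lemma is the topological obstruction.

**Lemma A.3.** *Let $0\le E<\tau<R$. Suppose that $\Psi:[0,\tau]\times B_R\to\mathbb R^m$ is continuous and satisfies*
$$|\Psi_s(x)-x|\le s,\qquad g(\Psi_s(x))\le g(x)-s+E .$$
*Then $A_-$ is contractible. The same statement holds with $-g$ and $A_+$ in place of $g$ and $A_-$.*

*Proof.* Write $\nu(x)=x/|x|$. The set $C=B_R\cap\{g\le0\}$ is star-shaped about the origin. Since $E<\tau$, we have $g\circ\Psi_\tau<0$ on $C$. So $\nu\circ\Psi_\tau$ maps $C$ into $A_-$, which is therefore nonempty.

For $\omega\in A_-$ and $s\in[0,\tau]$, we have $R-s>0$ and
$$g(\Psi_s(R\omega))\le E-s<R-s\le|\Psi_s(R\omega)|.$$
Hence $\nu(\Psi_s(R\omega))$ is defined and lies in $O_-$. This gives a homotopy from the inclusion $A_-\to O_-$ to a map that factors through $C$. The inclusion is thus null-homotopic. By (A.1) it is also a homotopy equivalence, so $A_-$ is contractible.

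Only homogeneity and (A.1) were used, so the argument applies to $-g$ as well. ∎

**Lemma A.4.** *If some $W\in C^1$ has $3h_1+8h_2<1$, then $A_-$ and $A_+$ are contractible.*

*Proof.* Let $R=1/3$, and choose $\eta>0$ and $\tau$ with
$$E:=h_1+\tfrac83h_2+\eta<\tau<R .$$
Set $w(s,x)=W(1-\tau+s,x,-s)$. On $[0,\tau]\times B_1$ we have $\partial_sw+|\nabla_xw|=D[W]\ge-h_2$.

The continuous field $\nabla_xw/(|\nabla_xw|+\eta/2)$ has norm below one, and its inner product with $\nabla_xw$ is at least $|\nabla_xw|-\eta/2$. Mollifying it gives a smooth field $v(s,x)$ with $|v|\le1$ and
$$\partial_sw+\langle v,\nabla_xw\rangle\ge-h_2-\eta\quad\text{on }[0,\tau]\times B_1 .$$
Since $v$ is bounded, its flow $\Phi_s$ from time $0$ consists of diffeomorphisms of $\mathbb R^m$.

Let $x(\cdot)$ be a trajectory with $x(0)\in B_R$ or $x(\tau)\in B_R$. It stays in $B_{2/3}$ on $[0,\tau]$, so Lemma A.2 applies at every point $(1-\tau+s,x(s),-s)$. For $0\le s\le s'\le\tau$,
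$$\begin{aligned}
-s'-g(x(s'))+h_2&\ge w(s',x(s'))\\
&\ge w(s,x(s))-\tau(h_2+\eta)\\
&\ge-s-g(x(s))-h_1-h_2-\tau h_2-\tau(h_2+\eta).
\end{aligned}$$
Because $\tau<1/3$, this gives
$$g(x(s'))\le g(x(s))-(s'-s)+E .$$
Now apply Lemma A.3 to $g$ with $\Psi_s=\Phi_s$, and to $-g$ with $\Psi_s=\Phi_{\tau-s}\circ\Phi_\tau^{-1}$. ∎

### A.2. Contractibility Implies Small Loss

Call a diffeomorphism of $\mathbb R^m$ *steerable* if it is the end map of the flow of a bounded smooth time-dependent field on a compact time interval. By reparametrizing time, we may assume that the field has norm at most one and vanishes near both ends of the interval. In particular, compositions of steerable maps are steerable.

**Lemma A.5.** *If $A_-$ and $A_+$ are contractible, some steerable $\psi$ satisfies $\psi(\{g\le1\})\subset\{g\le-1\}$.*

*Proof for $m\le4$.* An acyclic compact smooth domain in a sphere of dimension at most three is a disc. In dimensions up to two this follows from the classification of compact manifolds. In dimension three the boundary is a $2$-sphere by Lefschetz duality, and Alexander's theorem says that a smooth $2$-sphere in $S^3$ bounds a disc on each side.

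By the disc theorem [26, Chapter 8], there is a smooth isotopy $\rho_a$ of $S$, $a\in[0,1]$, such that $\rho_0=\mathrm{id}$ and $\rho_1$ takes the hemisphere $\{x_1\le0\}$ onto $A_-$. For $m=1$, reverse the coordinate if necessary. The functions $g\circ\rho_1$ and $x_1$ have the same sign at every point of $S$, and both have zero as a regular value. So zero is also a regular value of each of their convex combinations.

Joining these two paths of functions gives a smooth family $g_a$ on $S$, $a\in\mathbb R$, with $g_a=x_1$ for $a\le0$, with $g_a=g$ for $a\ge1$, and with zero always a regular value. Extend each $g_a$ homogeneously with degree one. By compactness, $|\nabla g_a|\ge c>0$ away from the origin. Put
$$\tilde g(x)=g_{\varepsilon\log|x|}(x).$$
This function equals $x_1$ on $B_1$ and equals $g$ outside a compact set. Its gradient differs from $\nabla g_a(x)$, at $a=\varepsilon\log|x|$, by $O(\varepsilon)$ uniformly in $x$. So $|\nabla\tilde g|\ge c/2$ for small $\varepsilon>0$.

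Let $b=\sup|\tilde g-g|$, and let $\psi$ be the time-$(2+2b)$ map of $-\nabla\tilde g/|\nabla\tilde g|^2$. Then $\psi$ is steerable and $g\circ\psi\le g-2$. ∎

*Proof for $m\ge5$.* We first construct a suitable homeomorphism and then make it steerable.

*Step 1: a compact h-cobordism.* Set
$$Q=\{|g|\le1\},\qquad M_\pm=\{g=\pm1\},\qquad Z_r=\{x:g(x)=0,\ |x|>r\}.$$
The set $Q$ is star-shaped, and radial projection identifies $M_\pm$ with $\operatorname{int}A_\pm$. So $Q$, $M_-$ and $M_+$ are contractible.

Since $|X|\le1$, the map $\alpha(x,s)=\xi_s(x)$ is defined on $Z_1\times[-1,1]$. It is a diffeomorphism onto an open subset of $Q$, and $g(\alpha(x,s))=s$. It moves points by at most one, so $\alpha(\overline{Z_2}\times[-1,1])$ is closed. Let
$$N=Q\setminus\alpha(Z_2\times[-1,1]),\qquad N_\pm=N\cap M_\pm .$$
A point of $Q$ outside $B_3$ flows to $Z_2$ in time at most one, forward or backward. Hence $N\subset B_3$. Thus $N$ is a compact manifold with corners, bounded by $N_-$, $N_+$ and the cylinder $\alpha(2\Sigma\times[-1,1])$.

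We recover $Q$ from $N$ by attaching a copy of $\Sigma\times[2,\infty)\times[-1,1]$ along this cylinder. So $Q$ deformation retracts onto $N$, and $M_\pm$ onto $N_\pm$. Therefore $N$, $N_-$ and $N_+$ are contractible, and Fact 1 applies.

*Step 2: a homeomorphism.* Combine the product structure on $N$ given by Fact 1 with the flow of $X$ on $Q\setminus N$. This gives a homeomorphism $\beta:M_-\times[-1,1]\to Q$ taking $M_-\times\{\pm1\}$ onto $M_\pm$. Extend it to a homeomorphism $M_-\times\mathbb R\to\mathbb R^m$ by
$$\beta(a,\pm(1+s))=\xi_{\pm s}(\beta(a,\pm1)),\qquad s\ge0 .$$
Then $g(\beta(a,s))=s$ for $|s|\ge1$. Each curve $\beta(a,\cdot)$ is an integral curve of $X$ while it is outside $N$.

Define the homeomorphism $\vartheta$ by $\vartheta(\beta(a,s))=\beta(a,s-3)$. It maps $\{g\le1\}$ onto $\{g\le-2\}$. Since $N\cup B\subset B_3$, it agrees with $\phi_3$ outside $B_6$. Hence $\kappa=\vartheta\circ\phi_3^{-1}$ has compact support.

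*Step 3: smoothing.* By Fact 2, there is a compactly supported diffeomorphism $\kappa_1$ with $\sup|\kappa_1-\kappa|<1/(2\Gamma)$. For $0<r\le1$, put $\kappa_r(x)=r\kappa_1(x/r)$. As $r$ decreases from $1$ to any $r_0>0$, the maps $\kappa_r^{-1}\circ\kappa_1$ form a compactly supported smooth isotopy starting at the identity. So $\kappa'=\kappa_{r_0}^{-1}\circ\kappa_1$ is steerable.

As $r\to0$, the maps $\kappa_r^{-1}$ tend uniformly to the identity. We may therefore choose $r_0$ so that $\sup|\kappa'-\kappa|\le1/\Gamma$. The steerable map $\psi=\kappa'\circ\phi_3$ then satisfies $g\circ\psi\le g\circ\vartheta+1\le-1$ on $\{g\le1\}$. ∎

The maneuver $\psi$ may lose a great deal of clearance. The next lemma makes this loss negligible by using the maneuver rarely.

**Lemma A.6.** *If $\psi$ is as in Lemma A.5, there are smooth feedbacks of arbitrarily small defect.*

*Proof.* Realize $\psi$ by a field of norm at most one that vanishes near both ends of its time interval. Precede it by a smooth ramp of multiples of $Y$ from $Y$ to $0$, and follow it by such a ramp from $0$ to $Y$. Call the result the *crossing phase*, and let $C$ be its duration. Since $g$ does not increase along $Y$, the crossing phase still maps $\{g\le1\}$ into $\{g\le-1\}$.

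For $\Lambda\ge1$, let $U(s,x)$, $s\in\mathbb R$, be the smooth periodic field that alternates crossing phases with *descent phases* of duration $\Lambda$, during which $U=Y$. Fix a trajectory $\bar x$ of $U$.

This trajectory meets $B$ during at most one descent phase. Indeed, if it meets $B$ during such a phase, it ends that phase with $g\le1/2$. By induction, $g\le-1$ throughout every later descent phase, whereas $g\ge-1/2$ on $B$.

Let $q(s)=g(\bar x(s))+s$. During descent phases, $q'=1-\chi(\bar x)\in[0,1]$, and $q'$ vanishes identically in all of them but at most one. During crossing phases, $q$ is $(\Gamma+1)$-Lipschitz. An interval of length at most $\Lambda^2$ meets at most $\Lambda+2\le3\Lambda$ crossing phases. Therefore
$$q(s')-q(s)\le C'\Lambda\quad\text{for }0\le s'-s\le\Lambda^2,\qquad\text{where }C'=1+3C(\Gamma+1).$$

Now define $u(x,y)=U(-\Lambda^2y,\Lambda^2x)$. After a shift of time, every closed-loop trajectory has the form $(\Lambda^{-2}\bar x(\Lambda^2s),-s)$. By homogeneity, its clearance is $-\Lambda^{-2}q(\Lambda^2s)$. Hence $E(u)\le C'/\Lambda$, which tends to zero as $\Lambda\to\infty$. ∎

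**Lemma A.7.** *For every smooth feedback $u$ and every $\eta>0$, there is a smooth $W(x,y)$ with $D[W]\ge0$ and with $|W-\ell|\le4E(u)+\eta$ on $[-2,2]^n$. In particular, $L^*(\ell)\le4(1+\lambda)E(u)$.*

*Proof.* Let $\Phi_s$ be the flow of $\dot x=u(x,-s)$ from time $0$. For $s\in[-2,2]$, put
$$F(s,\zeta)=\ell(\Phi_s(\zeta),-s),\qquad F_*(s,\zeta)=\min_{s\le s'\le2}F(s',\zeta).$$
The function $F_*$ is continuous and nondecreasing in $s$, and $F-4E(u)\le F_*\le F$. Extend it to be constant in $s$ beyond $\pm2$, and mollify. This gives a smooth $\tilde F$, nondecreasing in $s$, that is within $\eta$ of $F_*$ on $[-2,2]\times[-4,4]^m$.

Set $W(x,y)=\tilde F(-y,\Phi_{-y}^{-1}(x))$. The bound on $|W-\ell|$ follows because $|\Phi_s^{-1}(x)-x|\le|s|$. Along the closed-loop trajectory $(\Phi_s(\zeta),-s)$, the function $W$ equals $\tilde F(s,\zeta)$. Therefore
$$D[W]\ge\langle u,\nabla_xW\rangle-\partial_yW=\partial_s\tilde F\ge0 .$$
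It follows that $|\min\{D[W],\ell-W\}|\le|\ell-W|$, so $h_1,h_2\le4E(u)+\eta$. Let $\eta\to0$ and use (3.2). ∎

*Proof of Theorem 4.1.* Clearly (a) implies (b). If $L(W)<c_\lambda$, then $3h_1+8h_2\le L(W)/c_\lambda<1$, so Lemma A.4 shows that (b) implies (c). Lemmas A.5 and A.6 show that (c) implies (d). Lemma A.7 shows that (d) implies (a). ∎

### A.3. Undecidability and Network Size

**Lemma A.8.** *Let $m\ge7$, and let $G$ be a finitely presented group with $H_1(G)=H_2(G)=0$. There is an admissible $P$ for which $A_+$ is contractible, $A_-$ is acyclic, and $\pi_1(A_-)\cong G$.*

*Proof.* By Fact 3, some homology $(m-2)$-sphere $\Xi$ with fundamental group $G$ bounds a compact contractible smooth manifold $\Delta$. The boundary of $\Delta\times[0,1]$, with corners rounded, is the double of $\Delta$. It is simply connected by van Kampen's theorem, so Fact 1 shows that it is diffeomorphic to $S$. We may thus write
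$$S=\Delta\cup(\Xi\times[-1,1])\cup\Delta .$$
Choose a smooth closed disc $D_0\subset\Xi$ of full dimension. Let $A\subset S$ be $(\Xi\setminus\operatorname{int}D_0)\times[-1,1]$, with corners rounded. Then $A$ is acyclic and has fundamental group $G$. The closure of its complement consists of two copies of $\Delta$ joined by $D_0\times[-1,1]$, so it is contractible.

Choose a smooth $\varphi:S\to\mathbb R$ with regular value zero and $A=\{\varphi\le0\}$. Take a rational polynomial $P_0$ so close to $\varphi$ in $C^1(S)$ that zero is a regular value of all their convex combinations. By isotopy extension, the sets $S\cap\{\pm P_0\ge0\}$ are diffeomorphic to $\{\pm\varphi\ge0\}$. Moreover, $P_0^2+|\nabla_SP_0|^2>0$ on $S$. A suitable positive integer multiple of $P_0$ is therefore admissible, and it has the same sets $A_\pm$. ∎

This construction does not need to be effective, because a polynomial with the stated properties can be found by search.

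**Lemma A.9.** *Let $m\ge7$. From a Turing machine $\mathsf M$ one can compute an admissible $P_{\mathsf M}$ such that $L^*(\ell_{P_{\mathsf M}})=0$ if $\mathsf M$ halts on the empty tape, and $L^*(\ell_{P_{\mathsf M}})\ge c_\lambda$ otherwise.*

*Proof.* By Fact 4, compute a presentation of a group $G_0$ that is trivial exactly when $\mathsf M$ halts. Compute its abelianization. If that is nontrivial, replace $G_0$ by the alternating group on five letters. Now $G_0$ is perfect, and it is still trivial exactly when $\mathsf M$ halts. Compute its universal central extension $G$. Then $H_1(G)=H_2(G)=0$, and $G$ is trivial exactly when $G_0$ is.

Enumerate the admissible polynomials. For each one, triangulate $A_\pm$ using Fact 5, and discard the polynomial unless both sets are acyclic. For the remaining polynomials, compute presentations of $\pi_1(A_\pm)$. Then search, in parallel over all of them, for Tietze transformations that prove both $\pi_1(A_-)\cong G$ and $\pi_1(A_+)=1$. By Lemma A.8 and Tietze's theorem, some search succeeds. Let $P_{\mathsf M}$ be the first polynomial for which this happens.

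An acyclic polyhedron is contractible exactly when it is simply connected. So condition (c) of Theorem 4.1 holds for $P_{\mathsf M}$ exactly when $G$ is trivial, and that theorem gives the claim. ∎

*Proof of Theorem 4.2.* By Theorem 4.1, $L^*(\ell_P)=0$ exactly when $A_\pm$ are both acyclic and simply connected. Acyclicity is decidable, and triviality of a finitely presented group can be confirmed by a finite search. So the set in (i) is computably enumerable. Lemma A.9 gives the reduction from the halting problem.

Any estimate of $L^*(\ell_{P_{\mathsf M}})$ with error below $c_\lambda/2$ decides whether $\mathsf M$ halts, by comparison with $c_\lambda/2$. This proves (ii).

For (iii), the definition (3.1) gives
$$|L^*(\ell)-L^*(\ell')|\le(1+\lambda)\max_K|\ell-\ell'| .$$
By the Weierstrass theorem and Fact 5, a search finds a rational polynomial $\ell'$ with $(1+\lambda)\max_K|\ell'-\ell_P|<c_\lambda/6$. An estimate of $L^*(\ell')$ to within $c_\lambda/3$ is then an estimate of $L^*(\ell_P)$ with error below $c_\lambda/2$, which we have just ruled out.

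Finally, if $n\le5$, then $\dim S\le3$. As noted in the proof of Lemma A.5, each of $A_\pm$ is then contractible exactly when it is acyclic, and this is decidable. ∎

*Proof of Theorem 4.3.* Let $\mu(P,k)$ be the minimum loss over networks of size at most $k$, with $\mu=\infty$ if there are none. There are finitely many architectures, and each has a compact box of parameters. The expressions maximized in (3.1) are computable functions of the parameters and of $(t,z)$, with Lipschitz bounds computable from $P$ and $k$. Grid search therefore computes $\mu(P,k)$ to any accuracy. In particular, there is a test that always terminates, accepts $(P,k)$ if $\mu(P,k)<c_\lambda/2$, and rejects it if $\mu(P,k)\ge c_\lambda$.

Define $R(\mathsf M,k)$ as follows. If the test rejects $(P_{\mathsf M},k)$, set $R=0$. If it accepts, then $\mathsf M$ halts by Lemma A.9, so run $\mathsf M$ and let $R$ be its running time. The function $R$ is total and computable. It equals the running time whenever $\mathsf M$ halts and $k\ge k(P_{\mathsf M})$.

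Let $\mathcal M_j$ be the finite set of two-symbol machines with at most $j$ states. Choose a computable, strictly increasing sequence $b_j$ such that $P_{\mathsf M}$ has at most $b_j$ bits for all $\mathsf M\in\mathcal M_j$.

Suppose that $\mathcal N(b)\le F(b)$ for infinitely many $b$, where $F$ is computable and, without loss of generality, increasing. For each such $b\ge b_1$, take $j$ with $b_j\le b<b_{j+1}$. Every halting $\mathsf M\in\mathcal M_j$ then has $k(P_{\mathsf M})\le\mathcal N(b)\le F(b_{j+1})$, so its running time is at most
$$\max_{\mathsf M'\in\mathcal M_j}R(\mathsf M',F(b_{j+1})).$$
This is a computable function of $j$, and the bound holds for infinitely many $j$. That contradicts Radó's theorem [27] that the longest halting time in $\mathcal M_j$ eventually exceeds every computable function.

For $\sigma(s)=\max\{s,0\}^2$, the identity $s^2=\sigma(s)+\sigma(-s)$ and polarization show that networks represent every polynomial. These networks are $C^1$, so (3.2) remains true. The statement that some network with at most $k$ real parameters has loss below $c_\lambda/2$ is now a first-order sentence over the real field. Fact 5 therefore supplies the test with no bound on the parameters, and the rest of the argument is unchanged. ∎
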